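\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Inference and Logarithmic Regret from Total Costs in Noisy Linear Quadratic Reinforcement Learning:\\ A Sharp Horizon Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

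\begin{abstract}
Derivative-free reinforcement learning observes one number per episode, the total cost. Gradient methods use only its mean, which is flat at the optimal policy, so they must pay for statistical accuracy with regret. We determine when this payment is necessary in linear quadratic problems with Gaussian noise, $d$ states, $p$ inputs and horizon $T$. When only the dynamics are unknown, the local minimax regret over $n$ episodes of a generic problem is of order $\sqrt n$ if $T<d+p$ and of order $\log n$ if $T\ge d+p$. Above the threshold we find the exact constant in front of $\log n$. The same algorithm gives an efficient root-$n$ estimator of the optimal policy, and confidence intervals with coverage error $O(n^{-1/2+\varepsilon})$. Below the threshold, root-$n$ inference forces linear regret. For time-invariant problems with $p\le d$ and $T\ge12d$, the positive results hold even when the dynamics, the cost weights and the noise covariances are all unknown. The main step is an inverse spectral theorem: the law of the cost under the optimal policy alone locally determines the system.
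\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often run through a black box. The learner submits a policy and receives the total cost of one episode. This is the model-free setting in the theory of policy gradient (PG) methods for linear quadratic (LQ) control \cite{fazel,hambly}. A user of such a method wants small regret during learning, and a confidence interval for the optimal policy afterwards. Pan, Lu, Wang, Li, Jiang and Kong \cite{pan} took up the second goal for noisy LQ RL over a finite horizon. They developed limit theory and a bootstrap for averaged zeroth-order PG, and left finite-sample accuracy in the model-free setting open.

The two goals appear to conflict. The mean cost is flat at the optimum, so a gradient method can locate the optimum only by playing perturbed policies. With a fixed perturbation radius, as in \cite{pan}, the regret is linear in the number $n$ of episodes. For general quadratic objectives with noisy evaluations, no method has worst-case regret below $\sqrt n$ \cite{shamir}.

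However, the noise in an LQ cost is generated by the system itself. The cost is a weighted sum of $d(T+1)$ chi-squared variables, and the reciprocal weights form the spectrum of a block Jacobi matrix. If this spectrum, taken at the optimal policy, determines the system, then the learner can stop perturbing its policy. We find the horizon at which this happens.

\subsection{Main Contribution}

\begin{enumerate}
\item \emph{A sharp threshold.} For generic problems with unknown dynamics, the local minimax regret from total costs is $\Theta(\sqrt n)$ when $T<d+p$ and $\Theta(\log n)$ when $T\ge d+p$. This holds for time-varying weights, and for time-invariant weights when $p\le d$.
\item \emph{Logarithmic regret with no known parameter.} For generic time-invariant problems with $p\le d$ and $T\ge12d$, the regret is $\Theta(\log n)$ even if the weights and the noise covariances are also unknown.
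\item \emph{Optimal inference in both regimes.} In the logarithmic regime, one recursion attains both the optimal regret constant and the optimal asymptotic covariance. In the square-root regime, the product of regret and mean squared error is bounded below for every algorithm, and the bound is attained up to a constant.
\end{enumerate}

Section \ref{sec:problem} sets up the problem. Sections \ref{sec:alg} and \ref{sec:inf} describe the algorithm and the intervals. Section \ref{sec:theory} states the results, Section \ref{sec:example} gives an example, and Section \ref{sec:conclusion} discusses limitations. The proofs are in the appendix.

\subsection{Related Work}

When states are observed, the minimax regret of stationary LQ control is of square-root order \cite{simchowitz}. Ziemann and Sandberg \cite{ziemann} trace this to a singular Fisher information under the optimal policy. Liu \cite{liu} shows that, in affine families, the absence of this obstruction gives logarithmic local regret. Basei et al.\ \cite{basei} obtain nearly logarithmic regret over a finite horizon, using the excitation supplied by time-varying optimal gains. These are the closest results. All of them rely on observed trajectories.

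For model-free LQ control, Cassel and Koren \cite{cassel} obtain square-root regret by PG, and Tu and Recht \cite{tu} show that PG needs more samples than model-based control. Zhuo, Gupta and Nagarajan \cite{zhuo} obtain square-root regret for tabular problems in which only the total reward is seen. The law of the LQ cost has been studied for policy evaluation \cite{wang}. We know of no earlier logarithmic regret bound for LQ RL from total costs, and of no earlier horizon threshold for this feedback.

Our statistical tools are established ones. Greedy likelihood methods give logarithmic regret in parametric pricing when every action is informative \cite{broder}. Our recursion is a form of efficient recursive estimation \cite{fabian}. Our lower bounds follow the comparison of information with regret in \cite{simchowitz,ziemann}, and trade-offs between regret and inference are known for bandits \cite{simchi}. The new step is Theorem \ref{thm:rank}, which shows that a single scalar observation has nonsingular information about the whole system.

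\section{Problem formulation}\label{sec:problem}

A policy is a sequence $\K=(K_0,\dots,K_{T-1})$ of $p\times d$ matrices, viewed also as a vector. One episode generates
\[
x_{t+1}=Ax_t+Bu_t+\omega_t,\quad u_t=-K_tx_t,\quad
c=\sum_{t<T}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T .
\]

\begin{assumption}
The vectors $x_0\sim\mathcal N(0,\Sigma_0)$ and $\omega_t\sim\mathcal N(0,W)$ are independent, within and across episodes. The matrices $Q_t,R_t,W,\Sigma_0$ are positive definite.
\end{assumption}

An \emph{instance} is the list of all these matrices together with $A$ and $B$. It is \emph{time-invariant} if $Q_t=Q$ and $R_t=R$ for $t<T$. We write $\theta\in\R^k$ for its unknown part and study three models.
\begin{itemize}
\item[(M1)] The weights may vary with $t$, the dimensions are arbitrary, and $\theta=(A,B)$.
\item[(M2)] The instance is time-invariant, $p\le d$, and $\theta=(A,B)$.
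\item[(M3)] The instance is time-invariant, $p\le d$, and $\theta=(A,B,Q,R,Q_T,W,\Sigma_0)$.
\end{itemize}
In (M3) we normalize $\tr W=d$. This loses nothing, since multiplying the covariances by a constant and dividing the weights by it changes no cost law. A property is \emph{generic} in a model if it holds outside the zero set of a nonzero polynomial on the instances of that model. It then holds on an open dense set of full measure.

In episode $\ell$, an algorithm chooses $\K^\ell$ from the earlier costs and its own randomness. It then observes only the cost $c_\ell$. It may know $n$. Let $C_\theta(\K)=\E c$, let $\K^\star(\theta)$ be the minimizer, and put
\[
\Delta_\theta(\K)=C_\theta(\K)-C_\theta(\K^\star(\theta)),\quad
\Reg_n(\theta)=\sum_{\ell\le n}\E\Delta_\theta(\K^\ell),\quad
\Reg_n^\star(\Theta)=\inf_{\rm algorithms}\ \sup_{\theta\in\Theta}\Reg_n(\theta).
\]

\subsection{Preliminaries}

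We write $|\cdot|$ for the Euclidean norm and $\mathbb B(\theta,\delta)$ for a closed ball. The letter $L$ denotes positive constants that do not depend on $n$ and may change between lines.

The Riccati recursion is $P_T=Q_T$ and
\[
H_t=R_t+B^\top P_{t+1}B,\quad K_t^\star=H_t^{-1}B^\top P_{t+1}A,\quad P_t=Q_t+A^\top P_{t+1}(A-BK_t^\star).
\]
With $\Sigma_t^{\K}=\E x_tx_t^\top$, completion of squares gives
\begin{equation}\label{eq:gap}
\Delta_\theta(\K)=\sum_{t<T}\tr\big[\Sigma_t^{\K}(K_t-K_t^\star)^\top H_t(K_t-K_t^\star)\big]\ \ge\ |\K-\K^\star|^2/L .
\end{equation}
The inequality holds for all $\K$, because $\Sigma_t^{\K}\succeq W$ for $t\ge1$. Let $M(\theta)\succ0$ be half the Hessian of $C_\theta$ at $\K^\star$, and let $\dot\K(\theta)$ be the Jacobian of $\K^\star(\theta)$.

Put $F_t=A-BK_t$, $D_t=Q_t+K_t^\top R_tK_t$, $D_T=Q_T$, and $D=\diag(D_0,\dots,D_T)$. The trajectory $x\in\R^N$, $N=d(T+1)$, has cost $x^\top Dx$. Its precision matrix $\Lambda$ is given by
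\[
x^\top\Lambda x=x_0^\top\Sigma_0^{-1}x_0+\sum_{t<T}(x_{t+1}-F_tx_t)^\top W^{-1}(x_{t+1}-F_tx_t).
\]
The central object is
\[
\chi(s;\theta,\K)=\det(\Lambda+sD)/\det\Lambda,\qquad\text{where}\quad \det\Lambda=(\det\Sigma_0)^{-1}(\det W)^{-T}.
\]
It is a polynomial in $(s,\K)$ of total degree at most $3N$, and of degree $N$ in $s$. Call a direction in instance space \emph{pure} if it changes only the weights, or only $(A,B,W,\Sigma_0)$. The next lemma holds for any affine parametrization $\theta$ of instances.

\begin{lemma}[Law of the cost]\label{lem:law}
The following hold, with constants locally uniform in $\theta$.
\begin{enumerate}
\item[(i)] $\E e^{-sc/2}=\chi(s;\theta,\K)^{-1/2}$ for $s\ge0$.
\item[(ii)] The cost has a density $f(c;\theta,\K)$, and $\log f-(N/2-1)\log c$ is smooth in $(c,\theta,\K)$. Each of its derivatives is bounded by a polynomial in $c$, locally uniformly in $\K$.
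\item[(iii)] The score $\sigma=\nabla_\theta\log f$ satisfies $v^\top\sigma(\cdot;\theta,\K)\equiv0$ if and only if $\partial_v\chi(\cdot;\theta,\K)\equiv0$.
\item[(iv)] Let $\I(\theta,\K)=\E\sigma\sigma^\top$. For all $\K$, all pure unit directions $v$ and all small $h$,
\[
\KL\big(f(\cdot;\theta,\K)\,\|\,f(\cdot;\theta+hv,\K)\big)\le Lh^2(1+\Delta_\theta(\K)),\qquad \|\I(\theta,\K)\|\le L(1+\Delta_\theta(\K)).
\]
\end{enumerate}
\end{lemma}

Define the linear map $\J_\theta v=\partial_v\chi(\cdot;\theta,\K)|_{\K=\K^\star(\theta)}$. The policy is held fixed during the differentiation. By (iii), $\J_\theta$ has the same kernel as $\I_\star(\theta)=\I(\theta,\K^\star(\theta))$.

\begin{definition}
A parameter $\theta$ is \emph{regular} if $\J_\theta$ is injective, $A$ is invertible and $(A,B)$ is controllable. A pure direction $v$ is \emph{blind} at $\theta$ if $\J_\theta v=0$ and $\dot\K(\theta)v\ne0$.
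\end{definition}

Let $\theta^-$ be $\theta$ with $(A,B)$ replaced by $(-A,-B)$. Changing $x_t$ to $(-1)^tx_t$ shows that $\theta$ and $\theta^-$ have the same cost laws, and hence the same optimal policy.

\section{Averaged scoring for LQ RL}\label{sec:alg}

Let $\Theta$ be a known compact set of regular parameters. Fix finitely many pairs $(s_j,\K^{(j)})$, with $s_j>0$, at which the values of a polynomial of degree at most $3N$ determine it. Put $m_j(\theta)=\chi(s_j;\theta,\K^{(j)})^{-1/2}$.

Stage I of Algorithm \ref{alg} locates the parameter to constant accuracy. Stage II never explores. It plays the optimal policy of the current estimate and averages the one-step estimates
\[
Y(\vartheta,c)=\vartheta+\I_\star(\vartheta)^{-1}\sigma\big(c;\vartheta,\K^\star(\vartheta)\big).
\]

\begin{algorithm}[ht]
\caption{Averaged scoring from total costs}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $\Theta$, and constants $\gamma,\delta>0$.
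\STATE \textbf{Stage I.} Play each $\K^{(j)}$ for $\lceil\gamma\log n\rceil$ episodes. Let $\widehat m_j$ be the average of $e^{-s_jc/2}$ over them.
\STATE Choose $\vartheta_1\in\arg\min_{\vartheta\in\Theta}|\widehat m-m(\vartheta)|$. Let $n'$ be the number of episodes left.
\STATE \textbf{Stage II.}
\FOR{$\ell=1,\dots,n'$}
\STATE Play $\K^\star(\vartheta_\ell)$, observe $c_\ell$, and set $Y_\ell=Y(\vartheta_\ell,c_\ell)$.
\STATE Let $\vartheta_{\ell+1}$ be the projection of $\bar Y_\ell=\ell^{-1}\sum_{i\le\ell}Y_i$ onto $\mathbb B(\vartheta_1,2\delta)$.
\ENDFOR
\STATE \textbf{Output:} $\widehat\theta=\vartheta_{n'+1}$ and $\widehat\K=\K^\star(\widehat\theta)$.
\end{algorithmic}
\end{algorithm}

\section{Statistical inference for the optimal policy}\label{sec:inf}

For regular $\theta$ define
\[
V(\theta)=\dot\K(\theta)\,\I_\star(\theta)^{-1}\dot\K(\theta)^\top,\qquad \kappa(\theta)=\tr\big(M(\theta)V(\theta)\big).
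\]
Both are continuous and take the same values at $\theta^-$. Since $B\ne0$, the derivative of $K^\star_{T-1}$ in $A$ is nonzero, so $\kappa>0$. For a contrast $a^\top\K^\star$, such as one entry of one gain, we use the interval
\begin{equation}\label{eq:ci}
a^\top\widehat\K\ \pm\ z_{1-\alpha/2}\sqrt{a^\top V(\widehat\theta)a/n},
\end{equation}
where $z_{1-\alpha/2}$ is the standard normal quantile. It requires no additional episodes.

\section{Theoretical properties}\label{sec:theory}

\subsection{The horizon threshold}

Put $T_\star=d+p$ in (M1) and (M2), and $T_\star=12d$ in (M3).

\begin{theorem}[Identification at the optimal policy]\label{thm:rank}
In each of the three models, a generic instance is regular if $T\ge T_\star$, and has a blind direction if $T<d+p$.
\end{theorem}

A count explains the number $d+p$. For a fixed policy, the constant and leading coefficients of $\chi$ do not involve $(A,B)$. This leaves $d(T+1)-1$ coefficients for $d(d+p)$ unknowns, which is enough exactly when $T\ge d+p$. The theorem shows that neither the Riccati equation nor time invariance creates a further obstruction. Together with the next three theorems, it gives the main result.

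\begin{corollary}[Phase transition]
In each model, for a generic instance $\theta_0$ and every sufficiently small fixed $\delta>0$,
\[
\Reg_n^\star(\mathbb B(\theta_0,\delta))\asymp
\begin{cases}\sqrt n,&T<d+p,\\ \log n,&T\ge T_\star.\end{cases}
\]
\end{corollary}

\subsection{Optimal regret and inference above the threshold}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $T\ge T_\star$, and let $\Theta$ be any compact set of regular parameters. There are $\gamma,\delta,L$ such that Algorithm \ref{alg} has the following properties at every $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] $\Reg_n(\theta)\le L\log n$ for large $n$, and Stage II contributes at most $\kappa(\theta)\log n+L$.
\item[(b)] $\sqrt n(\widehat\K-\K^\star)\xrightarrow{d}\mathcal N(0,V(\theta))$, with convergence of second moments. Also $n\Delta_\theta(\widehat\K)\xrightarrow{d}\sum_j\lambda_jZ_j^2$, where the $\lambda_j$ are the eigenvalues of $MV$ and the $Z_j$ are independent standard normals.
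\item[(c)] If $a^\top V(\theta)a>0$, then \eqref{eq:ci} has coverage $1-\alpha+O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact optimality]\label{thm:optimal}
Let $\theta_0$ be regular. Then
\[
\lim_{\delta\to0}\liminf_{n\to\infty}\frac{\Reg_n^\star(\mathbb B(\theta_0,\delta))}{\log n}
=\lim_{\delta\to0}\limsup_{n\to\infty}\frac{\Reg_n^\star(\mathbb B(\theta_0,\delta))}{\log n}=\kappa(\theta_0).
\]
For any algorithms whose regret is $o(n)$ uniformly near $\theta_0$, any estimators $\widetilde\K$ and any $a$,
\[
\lim_{\delta\to0}\liminf_{n\to\infty}\sup_{\theta\in\mathbb B(\theta_0,\delta)}n\,\E_\theta\big(a^\top(\widetilde\K-\K^\star(\theta))\big)^2\ \ge\ a^\top V(\theta_0)a .
\]
\end{theorem}

\subsection{The price of inference below the threshold}

\begin{theorem}[Regret against accuracy]\label{thm:blind}
In any affine parametrization, let $\theta_0$ have a blind direction, and let $\mathbb B$ be a closed ball of admissible parameters around it. There is $L$ such that, for large $n$, every algorithm and every estimator $\widetilde\K$ satisfy
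\[
\Reg:=\sup_{\mathbb B}\Reg_n\ge\sqrt n/L,\qquad \sup_{\theta\in\mathbb B}\E_\theta|\widetilde\K-\K^\star(\theta)|^2\ge\frac1{L\Reg}.
\]
Every confidence set for $\K^\star$ with coverage at least $0.9$ on $\mathbb B$ has diameter at least $(L\Reg)^{-1/2}$ with probability at least $0.3$ at $\theta_0$. Conversely, for $\sqrt n\le m\le n$, some algorithm has regret at most $Lm$ and mean squared error at most $L/m$ on $\mathbb B$.
\end{theorem}

\begin{remark}[The restrictions in the models are needed]
If the weights are both unknown and time-varying, a blind direction exists for every $T$, provided some $K_t^\star\neq0$. Replace $R_t$ by $R_t+hI$ and $Q_t$ by $Q_t-hK_t^{\star\top}K_t^\star$. This preserves $D_t$ at $\K^\star$, while the derivative of $K_t^\star$ is $-H_t^{-1}K_t^\star$. Thus a method that uses neither the weights nor their time invariance, such as zeroth-order PG, has worst-case regret of order at least $\sqrt n$ on that class.

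Time-invariant instances with $p>d$ and invertible $A$ also have a blind direction. We have $R_tK_t^\star=B^\top P_{t+1}F_t$, and differentiating at $t=T-1$ gives
\begin{equation}\label{eq:dK}
H_{T-1}\,\delta K^\star_{T-1}=\delta B^\top Q_TF_{T-1}+B^\top Q_T(\delta A-\delta B\,K^\star_{T-1}).
\end{equation}
Take $\delta A=0$ and $\delta B\ne0$ with $\delta B\,R^{-1}B^\top=0$. Every $F_t$ is then unchanged under the fixed policy. The right side of \eqref{eq:dK} is nonzero because $F_{T-1}=(I+BR^{-1}B^\top Q_T)^{-1}A$ is invertible.
\end{remark}

\section{An explicit example}\label{sec:example}

Take (M2) with $d=p=1$, $T=2$ and all parameters equal to $1$. Then $(K_0^\star,K_1^\star)=(3/5,1/2)$, $(F_0,F_1)=(2/5,1/2)$ and $(D_0,D_1)=(34/25,5/4)$. Write $\chi=1+\chi_1s+\chi_2s^2+\chi_3s^3$. We have
\[
\chi_1=1+D_0+(1+F_0^2)(D_1+F_1^2),\qquad \frac{\chi_2}{\chi_3}=1+\frac{1+F_0^2}{D_0}+\frac{1+F_1^2}{D_1}.
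\]
The Jacobian determinant of this pair in $(F_0^2,F_1^2)$ is $6/5-29/34\ne0$. Since $K_0^\star\ne K_1^\star$ and $F_0F_1\neq0$, the instance is regular. The mean cost $\chi_1$ alone would determine only one combination of $A$ and $B$.

\section{Conclusion}\label{sec:conclusion}

For generic problems with unknown dynamics, total costs support logarithmic regret and efficient inference together exactly when $T\ge d+p$. For time-invariant problems, a horizon linear in $d$ suffices with no known parameter.

The results have limits. They assume Gaussian noise, whereas \cite{pan} assumes only moments. We give no bound on $\kappa$ in terms of the dimensions, and it may be very large. We make no claim about the running time of Stage I. Genericity says nothing about special subfamilies such as $Q_T=Q$, although any given instance can be tested by computing the rank of $\J_\theta$. The exact threshold in (M3) remains open.

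\appendix

\section{Proof of Theorem \ref{thm:rank}}

We degenerate the instance to $d$ weakly coupled scalar Jacobi matrices. Section \ref{sec:reduced} treats the limit, and Section \ref{sec:transfer} returns to the LQ problem.

\subsection{A linear independence lemma}\label{sec:reduced}

On $\R^{T+1}$, with basis $e_0,\dots,e_T$, let $\mathsf S=\sum_{t<T}e_{t+1}e_t^\top$ and $\mathsf J=\mathsf S+\mathsf S^\top+\frac12e_0e_0^\top$. For $1\le i\le d$ and a large number $\lambda$, put
\[
\alpha_i=2^i,\qquad\nu_i=2^{-i},\qquad G_i=(z-\lambda\nu_i-\alpha_i\mathsf J)^{-1}.
\]
The entries $G_i(t,t')$ are rational functions of $z$. For $i\ne j$ define
\[
\phi_{ij}=\sum_{t<T}G_i(0,t+1)G_j(0,t),\quad \phi^{\rm in}_{ij}=G_i(0,0)G_j(0,0),\quad\phi^{\rm out}_{ij}=G_i(0,T)G_j(0,T).
\]
Let $\mathcal A_r$ be the following list of $d(d+r)$ functions:
\[
\phi_{ij}\ \ (i\ne j),\qquad \sum_{t<T}G_i(t,t+1),\qquad G_i(t,t+1)\ \ (T-r\le t<T).
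\]
Let $\mathcal B_r$ consist of $\mathcal A_r$ and
\[
\phi_{ij}^{\rm in},\ \phi_{ij}^{\rm out}\ \ (i<j),\qquad\sum_{t<T}G_i(t,t),\qquad G_i(0,0),\qquad G_i(t,t)\ \ (T-r\le t\le T).
\]

\begin{lemma}\label{lem:indep}
Let $0\le r<T$ and let $\lambda$ be large enough.
\begin{enumerate}
\item[(a)] The span of $\mathcal A_r$ has dimension at least $d\min(d+r,T)$.
\item[(b)] If $T\ge4r+4d+2$, then $\mathcal B_r$ is linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: residues.} Let $U_{-1}=0$, $U_0=1$, $U_{t+1}=yU_t-U_{t-1}$, and $\pi_t=U_t-\frac12U_{t-1}$. The eigenvalues of $\mathsf J$ are the $T+1$ distinct roots of $\pi_{T+1}$. We call them \emph{nodes}. At a node $y$, the eigenvector is $\pi=(\pi_0(y),\dots,\pi_T(y))^\top$, and we put $w(y)=|\pi|^2$. We identify functions on the nodes with polynomials of degree at most $T$. Let $\mathcal P_m$ denote the polynomials of degree at most $m$.

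For large $\lambda$, the pole sets of the $G_i$ are disjoint. Let $\Res_i\phi$ be the function on the nodes that equals $w(y)$ times the residue of $\phi$ at $z=\lambda\nu_i+\alpha_iy$. It suffices to study the images under $(\Res_i)_{i\le d}$ in $\mathcal P_T^d$. By the spectral theorem, with $G_j$ evaluated at this $z$,
\begin{gather*}
\Res_iG_i(t,t')=\pi_t\pi_{t'},\qquad \Res_i\phi_{ij}=\pi^\top\mathsf SG_je_0,\qquad\Res_i\phi_{ji}=\pi^\top\mathsf S^\top G_je_0,\\
\Res_i\phi^{\rm in}_{ij}=G_j(0,0),\qquad\Res_i\phi_{ij}^{\rm out}=\pi_T\,G_j(0,T).
\end{gather*}
Functions that do not involve $G_i$ have $\Res_i=0$.

\emph{Step 2: expansion in $1/\lambda$.} Put $\nu_{ij}=\nu_i-\nu_j$ and
\[
\rho_{ij}=\frac{\alpha_j-\alpha_i}{\nu_{ij}}=2^{i+j},\qquad\rho'_{ij}=-\frac{\alpha_i}{\nu_{ij}}=\frac{4^i}{2^{i-j}-1}.
\]
For fixed $i$ and $j\ne i$, these $2(d-1)$ numbers are distinct and nonzero. At the point $z$ above,
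\[
G_j=\sum_{m\ge1}(\lambda\nu_{ij})^{-m}(\alpha_j\mathsf J-\alpha_iy)^{m-1},\qquad
G_j(0,T)=\frac{\alpha_j^{T}}{\prod_{\text{nodes }y'}(\lambda\nu_{ij}+\alpha_iy-\alpha_jy')}.
\]
Say that an element of $\mathcal P_T$ depending on $\lambda$ has \emph{symbol} $(\gamma_m)$ if its $y^m$ coefficient is $\lambda^{-m}(\gamma_m+O(1/\lambda))$ for $0\le m\le T$. A function $\sum_{m\le T}\lambda^{-m}p_m+O(\lambda^{-T-1})$ with $p_m\in\mathcal P_m$ has as its symbol the $y^m$ coefficients of the $p_m$.

For $a<T$, the vector $\mathsf J^ae_0$ is $e_a$ plus a combination of earlier basis vectors. So $\pi^\top\mathsf S\mathsf J^ae_0$ is monic of degree $a+1$, while $\pi^\top\mathsf S^\top\mathsf J^ae_0$ has degree at most $a-1$. The binomial theorem now gives these symbols:
\begin{equation}\label{eq:symbols}
\begin{aligned}
\Res_i\phi_{ij}:&\ \ \nu_{ij}^{-1}\rho_{ij}^{m-1}\ \ (m\ge1), &\qquad \Res_i\phi_{ji}:&\ \ 0,\\
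\lambda G_j(0,0):&\ \ \nu_{ij}^{-1}(\rho'_{ij})^m, &\qquad \lambda^{T+1}G_j(0,T):&\ \ \alpha_j^T\nu_{ij}^{-T-1}\tbinom{T+m}{m}(\rho'_{ij})^m.
\end{aligned}
\end{equation}

\emph{Step 3: $1,\pi_0\pi_1,\dots,\pi_{T-1}\pi_T$ are independent on the nodes.} This is an infinitesimal relative of the classical two-spectra theorem \cite{hochstadt}. Suppose $\sum_tf_t\pi_t\pi_{t+1}$ is constant on the nodes. Dividing by $w$ and summing over the nodes shows, by orthogonality, that the constant is zero. Hence $\sum_tf_t(y-\mathsf J)^{-1}(t,t+1)$ has no poles and vanishes identically.

By Cramer's rule, $\sum_tf_t\pi_tU_{T-1-t}=0$ as a polynomial. Its even and odd parts give
\[
\sum_{t=0}^{T-1}f_tU_tU_{T-1-t}=0,\qquad\sum_{t=1}^{T-1}f_tU_{t-1}U_{T-1-t}=0 .
\]
We have $U_aU_b=U_{a+b}+U_{a+b-2}+\dots+U_{|a-b|}$. So the products with $a\le b$ and fixed $a+b$ are independent. Thus $f_t=-f_{T-1-t}$ for all $t$, and $f_t=-f_{T-t}$ for $t\ge1$. These relations make $f$ constant, and then zero.

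\emph{Step 4: proof of (a).} The members of $\mathcal A_r$ other than the $\phi_{ij}$ give, in each component, the same space $\mathcal V$ of dimension $r+1$. It does not depend on $\lambda$. By Step 3, the functionals on $\mathcal P_T$ that annihilate $\mathcal V$ and the constants form a space of dimension $T-r-1$. Choose an echelon basis of this space. Its $a$th member is the $y^{m_a}$ coefficient plus a combination of higher coefficients, with $1\le m_1<m_2<\cdots$.

Apply the first $e=\min(d-1,T-r-1)$ members, multiplied by $\lambda^{m_a}$, in every component to the images of the $\phi_{ij}$. By \eqref{eq:symbols}, the resulting matrix converges as $\lambda\to\infty$ to a block diagonal matrix with blocks
\[
\big(\nu_{ij}^{-1}\rho_{ij}^{m_a-1}\big)_{a\le e,\ j\ne i},\qquad i=1,\dots,d.
\]
Up to column factors, each block is a generalized Vandermonde matrix in distinct positive numbers. It has rank $e$ by Descartes' rule of signs. The total dimension is therefore at least $d(r+1+e)=d\min(d+r,T)$.

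\emph{Step 5: proof of (b).} Set $\pi_{-1}=1/2$, which respects the recurrence. The quantity $\pi_t^2+\pi_{t+1}^2-y\pi_t\pi_{t+1}$ does not depend on $t$, so it equals $\varrho=5/4-y/2$. On the nodes,
\begin{equation}\label{eq:nodes}
\pi_T^2=\varrho,\quad\pi_{T-a}=U_a\pi_T,\quad 2\sum_{t=0}^{T-1}\pi_t\pi_{t+1}=yw-\tfrac12,\quad(4-y^2)w=(2T+3)\varrho+\tfrac34 .
\end{equation}
The third identity is $\pi^\top\mathsf J\pi=yw$. The fourth follows from it by summing the invariant over $-1\le t\le T$.

Split the image of each $\phi^{\rm in}_{ij}$ and $\phi^{\rm out}_{ij}$ into two vectors, its components $i$ and $j$. It suffices to prove independence of this larger list. Put $m_\star=2r+2d-1$, and divide the list into three groups.

The first group contains the single entries of the $G_i$, the $\phi_{ij}$, and the split $\lambda\phi^{\rm in}_{ij}$. By \eqref{eq:nodes}, the single entries give $1$, $\varrho U_a^2$ for $0\le a\le r$, and $\varrho U_aU_{a+1}$ for $0\le a<r$. These form a basis of $\mathcal P_{2r+1}$ in each component. Consider a combination of the other $2d(d-1)$ vectors, with coefficient vector $b$. By \eqref{eq:symbols} and the Vandermonde determinant in the numbers $\rho_{ij},\rho'_{ij}$, its part of degrees $2r+2,\dots,m_\star$ has norm at least $\lambda^{-m_\star}|b|/L$. Its part of higher degree is $O(\lambda^{-m_\star-1}|b|)$. So the group is independent, and its span converges to $\mathcal P_{m_\star}^d$.

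The second group contains the split $\lambda^{T+1}\phi^{\rm out}_{ij}$. Divide by $\pi_T$, which does not vanish on the nodes, and apply the same argument in degrees $0,\dots,d-2$. This group is independent, and its span converges to $(\pi_T\mathcal P_{d-2})^d$.

The third group contains the two sums over $t$. Modulo $\mathcal P_1^d$, which lies in the span of the first group, it is a basis of $(w\mathcal P_1)^d$.

It remains to show that the three limit spaces form a direct sum. Suppose $p_1+\pi_Tp_2+wp_3=0$ on the nodes, with $p_1\in\mathcal P_{m_\star}$, $p_2\in\mathcal P_{d-2}$ and $p_3\in\mathcal P_1$. By \eqref{eq:nodes},
\[
\Big[(4-y^2)p_1+\big((2T+3)\varrho+\tfrac34\big)p_3\Big]^2=(4-y^2)^2\varrho\,p_2^2
\]
on the nodes. Both sides have degree at most $2m_\star+4\le T$, so this is a polynomial identity. A nonzero right side has odd degree. Hence $p_2=0$ and the bracket vanishes. Evaluating the bracket at $y=\pm2$, where $\varrho>0$, gives $p_3=0$. Then $p_1=0$.
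\end{proof}

\subsection{Return to the LQ problem}\label{sec:transfer}

The entries of $\J$ and $\dot\K$ are rational functions of the instance, so matrices built from them have their maximal rank generically. Invertibility and controllability are also generic. We therefore only need lower bounds on maximal ranks. We use repeatedly that rank cannot increase under a linear substitution or in a limit. For maps whose values are functions of $z$, rank is witnessed by finitely many evaluations, so pointwise limits suffice.

Fix $\lambda$ as in Lemma \ref{lem:indep}. Let $\one$ be a vector of ones. For small $\epsilon>0$ and small $\zeta$, take
\begin{gather*}
W=I,\quad A=\diag(a_i),\ \ a_i=-\epsilon\alpha_i,\quad Q_t=Q=I-\epsilon\lambda\diag(\nu_i),\quad P=Q(I-A^2)^{-1},\\
\Sigma_0^{-1}=I+\epsilon\big(\tfrac12\diag(\alpha_i)+\zeta(\one\one^\top-I)\big),\quad Q_T=P+\eta\one\one^\top,\quad R_t=(\mu\Xi_t)^{-1},
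\end{gather*}
with $\Xi_t\succ0$. We send $\mu,\eta,\zeta,\epsilon$ to zero in this order. Write $\tau=T-1-t$.

\medskip\noindent\emph{Step 1: the available variations.} As $\mu\to0$, the Riccati recursion becomes $P_t=Q+AP_{t+1}A$. Hence $F_t\to A$ and $D_t\to Q$ for $t<T$, and
\[
K_t^\star/\mu\to\bar K_t:=\Xi_t(K_\infty+\eta K'_\tau),\qquad K_\infty=B^\top PA,\qquad K'_\tau=B^\top A^\tau\one\one^\top A^{\tau+1}.
\]
With $\delta A=E$ and $\delta B=-\Gamma/\mu$, the limiting closed-loop variation is $\delta F_t=E+\Gamma\bar K_t$.

In (M1), take $\eta=0$ and $B=\one\one^\top$. Let $\Xi_t$ tend to the projection on coordinate $\tau+1$ for $\tau<p$, and to zero otherwise. The $\Gamma$ term has diagonal entries $\Gamma_{i,\tau+1}P_{ii}a_i$ for $\tau<p$, and vanishes for $\tau\ge p$.

In (M2), take $\Xi_t=I$ and $B=\binom{I_p}{0}$. Absorb $\Gamma K_\infty$ into $E$, replace $\Gamma$ by $\Gamma/\eta$, and let $\eta\to0$. This gives $\delta F_t=E+\Gamma K'_\tau$. The $\Gamma$ term has diagonal entries $a_i\sum_{l\le p}\Gamma_{il}(a_ia_l)^\tau$. In both (M1) and (M2), these diagonal sequences determine $\Gamma$.

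In (M3), take $\Xi_t=I$ and $B$ of rank $p$ with positive entries. The change of state coordinates $x\mapsto(I+hS)x$ produces an instance whose cost law under $K_t$ is the original law under $K_t(I+hS)$. Renormalizing $\tr W$ does not alter this. Hence the image of $\J$ also contains the variations of $\chi$ caused by $\delta K_t=K_t^\star S$, for any $d\times d$ matrix $S$. Use $S/\mu$ here, and put $\delta Q=Z$ and $\delta R=\Phi/\mu^2$. In the limit,
\[
\delta F_t=E+\Gamma\bar K_t-B\bar K_tS,\qquad\delta D_t=Z+\bar K_t^\top\Phi\bar K_t+\bar K_t^\top\bar K_tS+S^\top\bar K_t^\top\bar K_t,
\]
and $\delta D_T$ and $\delta\Sigma_0^{-1}$ are arbitrary symmetric matrices. Absorb the terms of order $\eta^0$ into $E$ and $Z$, divide $(\Gamma,\Phi,S)$ by $\eta$, and let $\eta\to0$. Keep only diagonal $Z$. The terms in $(\Gamma,\Phi,S)$ contribute the diagonal entries
\[
f_{i,\tau}=(\Gamma K'_\tau-BK'_\tau S)_{ii},\qquad g_{i,\tau}=2\big(K_\infty^\top\Phi K'_\tau+(K_\infty^\top K'_\tau+K_\tau'^\top K_\infty)S\big)_{ii}
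\]
to $\delta F_t$ and $\delta D_t$ respectively. Both are combinations of the $2d-1$ sequences $(\epsilon^22^l)^\tau$, $2\le l\le2d$.

We claim that the kernel of $(\Gamma,\Phi,S)\mapsto(f,g)$ has dimension at most one. Let $b_i^\top$ be the rows of $B$. If $f=0$, then
\[
2^ix^i\sum_l(\Gamma B^\top)_{il}x^l=\Big(\sum_lb_i^\top b_l\,x^l\Big)\Big(\sum_j2^jS_{ji}x^j\Big)
\]
at $x=2^\tau$ for $0\le\tau<T$, and therefore for all $x$. Every $b_i^\top b_l$ is positive. Comparing lowest and highest degrees shows that $S$ is diagonal, and then $\Gamma=SB$. Now
\[
g_{i,\tau}=2P_{ii}a_i^{\tau+2}\sum_la_l^\tau\,b_i^\top(\Phi+2S_{ii}I)b_l .
\]
The $b_l$ span $\R^p$, so $g=0$ gives $\Phi b_i=-2S_{ii}b_i$. Since $\Phi$ is symmetric and no two $b_i$ are orthogonal, all $S_{ii}$ are equal. Thus $(\Gamma,\Phi,S)$ is a multiple of $(B,-2I,I)$, which proves the claim.

In each model, let $\mathcal O$ be the space of variations given by the off-diagonal entries of $E$, together with those of $\delta\Sigma_0^{-1}$ and $\delta D_T$ in (M3). Let $\mathcal T$ be the space given by all remaining parameters. Let $\diag\mathcal T$ be obtained from $\mathcal T$ by deleting all off-diagonal entries. The sequences above are independent of the constant sequence when $T\ge T_\star$ and $\epsilon$ is small. Therefore
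\begin{equation}\label{eq:count}
\dim\mathcal O+\dim\diag\mathcal T\ge k .
\end{equation}
In (M3), the count is $d^2+d+d(d+1)+\big(dp+p(p+1)/2+d^2-1\big)$, which equals $k$.

\medskip\noindent\emph{Step 2: the spectral limit.} The base point is now $F_t=A$, $D_t=Q$, $D_T=P$. For a variation $v=(\delta F_t,\delta D_t,\delta\Sigma_0^{-1})$ define
\[
\Psi_{\epsilon,\zeta}(v)(z)=\epsilon\,\frac{\partial_v\chi}{\chi}\Big|_{s=-1-\epsilon z}.
\]
At this $s$, the matrix $\epsilon^{-1}(\Lambda+sD)$ is analytic in $(\epsilon,\zeta)$. At $\epsilon=0$ it equals $\mathsf H_\zeta-z$, where
\[
\mathsf H_\zeta=\bigoplus_i(\lambda\nu_i+\alpha_i\mathsf J)+\zeta\,(\one\one^\top-I)\otimes e_0e_0^\top .
\]
Also $\partial_v(\Lambda+sD)=-X+O(\epsilon)$. Here $X$ is symmetric and block tridiagonal in time, with blocks $\delta F_t$ at $(t+1,t)$ and $\delta D_t$ at $(t,t)$, and with an extra $-\delta\Sigma_0^{-1}$ at $(0,0)$. By Jacobi's formula, $\Psi_{\epsilon,\zeta}(v)(z)$ is analytic near $(0,0)$ for $z$ outside the spectrum of $\mathsf H_0$, and
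\[
\Psi_{0,\zeta}(v)=\tr\big[(z-\mathsf H_\zeta)^{-1}X\big].
\]
In particular,
\[
\Psi_{0,0}(v)=\sum_i\Big[2\sum_{t<T}(\delta F_t)_{ii}G_i(t,t+1)+\sum_{t\le T}(\delta D_t)_{ii}G_i(t,t)-(\delta\Sigma_0^{-1})_{ii}G_i(0,0)\Big].
\]
For $v\in\mathcal O$, the resolvent identity gives
\[
\partial_\zeta\Psi_{0,0}(v)=\sum_{i\ne j}\Big[2E_{ij}\phi_{ij}-(\delta\Sigma_0^{-1})_{ij}\phi_{ij}^{\rm in}+(\delta D_T)_{ij}\phi_{ij}^{\rm out}\Big].
\]
When $\zeta=0$, all base matrices are diagonal. So $\Psi_{\epsilon,0}(v)$ depends only on the diagonal entries of $v$, for every small $\epsilon$. Scale $\mathcal O$ by $1/\zeta$ and let $\zeta\to0$. The maximal rank of $\J$ is then at least the rank of
\begin{equation}\label{eq:limitmap}
(o,v)\mapsto\partial_\zeta\Psi_{\epsilon,0}(o)+\Psi_{\epsilon,0}(v)\qquad\text{on }\mathcal O\oplus\diag\mathcal T.
\end{equation}

\medskip\noindent\emph{Step 3: regularity for $T\ge T_\star$.} Let $\beta_1,\dots,\beta_r$ be distinct. As $\epsilon\to0$, the span of the sequences $(\epsilon^2\beta_l)^\tau$ converges to the space of sequences supported on $\tau<r$. Indeed, by Vandermonde's determinant, each value at $\tau\ge r$ is a combination of the values at $\tau'<r$ with coefficients $O(\epsilon^{2(\tau-\tau')})$.

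Take $r=p$ in (M1) and (M2), and $r=2d-1$ in (M3). By Step 1, $\diag\mathcal T$ lies in a space $\mathcal E_\epsilon$ converging to the following space $\mathcal E_0$. Each sequence $(\delta F_t)_{ii}$ is a constant plus a sequence supported on $\tau<r$. In (M3) the same is allowed for $(\delta D_t)_{ii}$, $t<T$, and the diagonals of $\delta D_T$ and $\delta\Sigma_0^{-1}$ are free.

At $\epsilon=0$, the formula in \eqref{eq:limitmap} sends the coordinate basis of $\mathcal O\oplus\mathcal E_0$ to nonzero multiples of the members of $\mathcal A_p$, or of $\mathcal B_{2d-1}$ in (M3). These are independent by Lemma \ref{lem:indep}, since $T\ge d+p$ in the first case and $T\ge12d-2$ in the second. Hence the map is injective on $\mathcal O\oplus\mathcal E_\epsilon$ for small $\epsilon$. By \eqref{eq:count}, the maximal rank of $\J$ is $k$.

\medskip\noindent\emph{Step 4: blindness for $T<d+p$.} Restrict $\J$ and $\dot\K$ to directions $(\delta A,\delta B)$. The constant and leading coefficients of $\chi$ do not move, so $\J$ always has rank at most $N-1$.

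Take the instance above with $B=0$, $\eta=0$ and $R_t=I$. Then $\K^\star=0$, and $\J$ depends only on $\delta A$. By Step 2 and Lemma \ref{lem:indep}(a) with $r=0$, its rank is at least $d\min(d,T)$ for suitable $\lambda,\epsilon,\zeta$. By \eqref{eq:dK}, $\delta K^\star_{T-1}=\delta B^\top PA$, which determines $\delta B$. So the stacked map $(\J,\dot\K)$ has rank at least $d\min(d,T)+dp\ge N$ at this instance, and therefore generically. Hence $\ker\J\not\subseteq\ker\dot\K$ generically. \qed

\section{Proofs of the statistical results}

\subsection{Proof of Lemma \ref{lem:law}}

The cost is the squared norm of a centred Gaussian vector with precision $\Omega=D^{-1/2}\Lambda D^{-1/2}$. This gives (i). In polar coordinates,
\[
f(c)={\rm const}\cdot(\det\Omega)^{1/2}\,c^{N/2-1}\int_{|u|=1}e^{-c\,u^\top\Omega u/2}\,du .
\]
Each derivative of the integrand is at most a polynomial in $c$ times the integrand. This gives (ii) and justifies differentiation under expectations. Differentiating (i) yields $\E[v^\top\sigma\,e^{-sc/2}]=\partial_v\chi^{-1/2}$. Uniqueness of Laplace transforms gives (iii).

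For (iv), suppose first that $v$ leaves the weights fixed. The cost is then the same function of the trajectory under both parameters. By data processing and the Gaussian chain rule,
\[
\KL\le Lh^2\Big(1+\sum_{t<T}\E\big(|x_t|^2+|u_t|^2\big)\Big)\le Lh^2(1+\Delta_\theta(\K)).
\]
If $v$ changes only the weights, the new matrix $D$ lies between $(1-L|h|)D$ and $(1+L|h|)D$, for every $\K$. The ordered eigenvalues $\lambda_j$ of $\Lambda^{-1/2}D\Lambda^{-1/2}$ therefore change by factors $1+O(h)$. The cost has the law of the squared norm of $\mathcal N(0,\diag(\lambda_j))$, so $\KL\le Lh^2$.

Finally, $v^\top\I v=\lim_{h\to0}2\KL/h^2$, and every direction is a sum of two pure ones. This bounds $\I$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Step 1: global identification.} Suppose $\theta,\theta'\in\Theta$ and $m(\theta)=m(\theta')$. Then their polynomials $\chi$ agree, and so do their mean costs. We show that $\theta'\in\{\theta,\theta^-\}$.

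For $K_t=uy^\top$, the part of $C_\theta$ quadratic in $K_t$ is $(y^\top\Sigma_t^{\K}y)(u^\top H_t^{\K}u)$. Here $\Sigma_t^{\K}$ depends only on earlier gains, and $H_t^{\K}\succ0$ depends only on later ones. Hence $\Sigma_t'^{\K}=r_t\Sigma_t^{\K}$ for constants $r_t>0$, $t<T$. For $t\le T-2$, insert this in
\[
\Sigma_{t+1}^{\K}=W+(A-Buy^\top)\Sigma_t^{\K}(A-Buy^\top)^\top .
\]
The terms quadratic in $u$ give $B'=\beta B$ with $\beta^2=r_{t+1}/r_t$. The linear terms give $A'=\beta A$, since $B\ne0$. The constant terms give $W'=r_{t+1}W$, so $r_{t+1}=1$ by equality of traces. In (M1) and (M2) we know $r_0=1$, so $\beta=\pm1$ and we are done.

In (M3), the case $t=1$ gives $\beta=\pm1$, and then $r_0=1$. So the covariances agree, and we may assume that the dynamics do too. Let $\tilde Q,\tilde R,\tilde Q_T$ be the differences of the weights. The terms of $C_\theta-C_{\theta'}$ containing $K_{T-1}$ give $B^\top\tilde Q_TA=0$ and $\tilde R+B^\top\tilde Q_TB=0$. As $A$ is invertible, $\tilde R=0$.

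Changing $K_0$ from $0$ to $uy^\top$ multiplies the leading coefficient of $\chi$ by $1+(u^\top Ru)(y^\top Q^{-1}y)$. Hence $\tilde Q=0$. The derivative of $C_\theta-C_{\theta'}$ in $K_{T-1-\tau}$ at $\K=0$ now gives $(A^\tau B)^\top\tilde Q_TA^{\tau+1}=0$. Controllability yields $\tilde Q_T=0$.

\medskip\noindent\emph{Step 2: choice of constants.} Let $b(\theta,\vartheta)=\E Y(\vartheta,c)-\theta$, where $c$ is generated by $\theta$ under $\K^\star(\vartheta)$. The score has mean zero and covariance $\I_\star$. So $b$ and its $\theta$-derivative vanish at $\theta=\vartheta$. By Lemma \ref{lem:law}(ii),
\[
|b(\theta,\vartheta)|\le L_0|\vartheta-\theta|^2
\]
for $\theta\in\Theta\cup\Theta^-$ and $\vartheta$ within a fixed distance $\delta_0$ of $\theta$. We take $\delta_0$ so small that all such $\vartheta$ are regular. Choose $\delta$ with $3\delta\le\min(\delta_0,1/(4L_0))$.

By Step 1 and compactness, there is $\eta>0$ such that, for $\theta,\theta'\in\Theta$, the bound $|m(\theta')-m(\theta)|\le2\eta$ puts $\theta'$ within $\delta$ of $\theta$ or $\theta^-$. By Hoeffding's inequality, $|\widehat m-m(\theta)|\le\eta$ with probability at least $1-n^{-2}$ when $\gamma$ is large. All policies played lie in a bounded set, so the failure event does not affect any claim. Stage I has regret $O(\log n)$. Condition on its success and, exchanging $\theta$ and $\theta^-$ if needed, assume $|\vartheta_1-\theta|\le\delta$.

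\medskip\noindent\emph{Step 3: moments.} Write $\|\cdot\|_q$ for the $L^q$ norm, $q\ge2$. For martingale differences $X_i$, Burkholder's inequality \cite[Theorem 2.10]{hall} gives $\|\sum X_i\|_q\le L(\sum\|X_i\|_q^2)^{1/2}$.

Let $b_i=b(\theta,\vartheta_i)$, so that $|b_i|\le|\vartheta_i-\theta|/4$. The variables $Y_i-\theta-b_i$ are martingale differences with bounded $L^q$ norms. Projection does not increase the distance to $\theta$, so
\[
\|\vartheta_{\ell+1}-\theta\|_q\le\|\bar Y_\ell-\theta\|_q\le\frac{L_1}{\sqrt\ell}+\frac1{4\ell}\sum_{i\le\ell}\|\vartheta_i-\theta\|_q .
\]
Induction gives $\|\vartheta_\ell-\theta\|_q\le\max(5L_1,\delta)/\sqrt\ell$. Hence also $\|\bar Y_\ell-\theta\|_q\le L/\sqrt\ell$.

\medskip\noindent\emph{Step 4: linearization.} Let $\xi_\ell$ be the standardized noise of episode $\ell$. Let $c_\ell^\star$ be the cost that $\K^\star(\theta)$ would incur with this noise. The variables $\psi_\ell=Y(\theta,c_\ell^\star)-\theta$ are i.i.d., with mean zero, covariance $\I_\star(\theta)^{-1}$ and all moments finite.

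By Lemma \ref{lem:law}(ii), $|Y_\ell-\theta-\psi_\ell|$ is at most $|\vartheta_\ell-\theta|$ times a polynomial in $|\xi_\ell|$. So the martingale differences $Y_i-\theta-\psi_i-b_i$ have $L^q$ norm at most $L/\sqrt i$. Moreover, $\|b_i\|_q\le L/i$. The projection is inactive when $|\bar Y_\ell-\theta|\le\delta$, so $|\vartheta_{\ell+1}-\bar Y_\ell|\le|\bar Y_\ell-\theta|^2/\delta$. Together these give, for every $q$,
\begin{equation}\label{eq:lin}
\Big\|\vartheta_{\ell+1}-\theta-\frac1\ell\sum_{i\le\ell}\psi_i\Big\|_q\le\frac{L\log(\ell+1)}{\ell}.
\end{equation}

Taylor's formula now yields
\[
\E\Delta_\theta(\K^\star(\vartheta_{\ell+1}))=\kappa(\theta)/\ell+O\big(\ell^{-3/2}\log(\ell+1)\big).
\]
Summation proves (a). Since $n'=n-O(\log n)$, part (b) follows from \eqref{eq:lin} and the central limit theorem.

For (c), apply Markov's inequality with large $q$ to \eqref{eq:lin} and Step 3. Outside an event of probability $O(1/n)$, the studentized statistic is within $n^{-1/2+\varepsilon}$ of
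\[
(n'\,a^\top Va)^{-1/2}\sum_{i\le n'}a^\top\dot\K\psi_i .
\]
The classical Berry--Esseen theorem for this i.i.d.\ sum proves (c). \qed

\subsection{Proof of Theorem \ref{thm:optimal}}

For the upper bound, skip Stage I and set $\vartheta_1=\theta_0$. On a small ball, Steps 3 and 4 above give regret at most $\kappa(\theta)\log n+L$, and $\kappa$ is continuous.

For the lower bounds, write $\I_0$, $M_0$ and $\K^\circ$ for $\I_\star$, $M$ and $\K^\star$ at $\theta_0$. Fix $\varepsilon\in(0,1)$. Let $[\K]=\K$ if $|\K-\K^\circ|\le r$, and $[\K]=\K^\circ$ otherwise. Choose $r$ small, and then $\delta$ small. For all $\theta\in\mathbb B(\theta_0,\delta)$ and all $\K$,
\begin{align}
\I(\theta,\K)&\preceq(1+\varepsilon)\I_0+L\Delta_\theta(\K)I,\label{eq:info}\\
\Delta_\theta(\K)&\ge(1-\varepsilon)\big|M_0^{1/2}([\K]-\K^\star(\theta))\big|^2.\label{eq:loss}
\end{align}
When $|\K-\K^\circ|\le r$, these follow from continuity and \eqref{eq:gap}. Otherwise $\Delta_\theta(\K)\ge r^2/L$. Then \eqref{eq:info} follows from Lemma \ref{lem:law}(iv), and the right side of \eqref{eq:loss} is $O(\delta^2)$.

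Draw $\theta$ from a smooth prior supported in the ball, with finite information matrix $\I_\Pi$. Let $\bar\Reg$ be the Bayes regret, which we may assume finite, and put $\bar G=\E\dot\K(\theta)$. We use the van Trees argument \cite{gill}. Let $Z$ be the $\theta$-gradient of the log joint density of $\theta$ and the first $\ell$ costs, given the algorithm's randomness. The scores are martingale differences, so by \eqref{eq:info},
\[
\E ZZ^\top=\I_\Pi+\sum_{i\le\ell}\E\I(\theta,\K^i)\preceq\I_\Pi+(1+\varepsilon)\ell\I_0+L\bar\Reg I=:\bar\I_\ell .
\]
For a square integrable estimator $\widetilde\K$ based on these costs, integration by parts in $\theta$ gives $\E[(\widetilde\K-\K^\star(\theta))Z^\top]=\bar G$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:vt}
\E(\widetilde\K-\K^\star(\theta))(\widetilde\K-\K^\star(\theta))^\top\succeq\bar G\,\bar\I_\ell^{-1}\bar G^\top .
\end{equation}
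Take $\ell=n$ and $\bar\Reg=o(n)$, and let $n\to\infty$, $\delta\to0$, $\varepsilon\to0$. This proves the second claim.

For the regret bound we may assume $\bar\Reg\le\kappa(\theta_0)\log n$. Then $\bar\I_\ell\preceq(1+2\varepsilon)\ell\I_0$ for $\ell\ge\log^2n$ and large $n$. Apply \eqref{eq:loss} and \eqref{eq:vt} to $[\K^{\ell+1}]$, and sum over $\log^2n\le\ell<n$:
\[
\bar\Reg\ge\frac{1-\varepsilon}{1+2\varepsilon}\tr\big(M_0\bar G\I_0^{-1}\bar G^\top\big)(1-o(1))\log n .
\]
Letting $\delta\to0$ and $\varepsilon\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:blind}}

Let $v$ be a blind unit direction, $\theta_h=\theta_0+hv$ for small $h>0$, and $f_h=f(\cdot;\theta_h,\K)$. By Lemma \ref{lem:law}(iii), $\partial_h\log f_h$ vanishes identically in $c$ at $h=0$ and $\K=\K^\star(\theta_0)$. So for $|\K-\K^\star(\theta_0)|\le1$, part (ii) bounds $|\log(f_h/f_0)|$ by $h(h+|\K-\K^\star(\theta_0)|)$ times a polynomial in $c$. Moreover,
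\[
\KL(f_0\|f_h)\le\int(f_h-f_0)\log\frac{f_h}{f_0}\le\int(f_0+f_h)\log^2\frac{f_h}{f_0}.
\]
Use \eqref{eq:gap} for these policies, and Lemma \ref{lem:law}(iv) with \eqref{eq:gap} for all others. For every $\K$ we obtain
\[
\KL(f_0\|f_h)\le L\big(h^2\Delta_{\theta_0}(\K)+h^4\big).
\]

We may assume $\Reg<\infty$. By the chain rule, the divergence between the laws of the whole experiment is at most $L(h^2\Reg+nh^4)$. Take $h=h_0(\Reg+\sqrt n)^{-1/2}$ with a small constant $h_0$. By Pinsker's inequality, the total variation distance is at most $1/2$. On the other hand, $|\K^\star(\theta_h)-\K^\star(\theta_0)|\ge h/L$. Therefore every estimator satisfies
\[
\E_{\theta_0}|\widetilde\K-\K^\star(\theta_0)|^2+\E_{\theta_h}|\widetilde\K-\K^\star(\theta_h)|^2\ge\frac1{L(\Reg+\sqrt n)}.
\]
Apply this to each $\K^\ell$ and use \eqref{eq:gap}. It gives $\Reg(\Reg+\sqrt n)\ge n/L$, so $\Reg\ge\sqrt n/L$. The bound on the mean squared error follows. A confidence set with coverage $0.9$ contains both optimal policies with $\theta_0$-probability at least $1-0.1-0.1-0.5=0.3$.

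For the converse, note that $C_\theta$ is a polynomial in $\K$ of degree at most $2T$. Spread $m$ episodes evenly over a fixed interpolation set. This gives a polynomial $\widehat C$ whose coefficient error $e$ satisfies $\E|e|^2\le L/m$. Let $\widetilde\K$ minimize $\widehat C$ over a fixed ball containing $\K^\star(\mathbb B)$, and play it afterwards. By \eqref{eq:gap},
\[
|\widetilde\K-\K^\star|^2/L\le(C_\theta-\widehat C)(\widetilde\K)-(C_\theta-\widehat C)(\K^\star)\le L|e|\,|\widetilde\K-\K^\star| .
\]
The mean squared error is thus at most $L/m$. The regret is $O(m+n/m)$, which is $O(m)$ for $m\ge\sqrt n$. \qed

\end{document}
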